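# Oracle-Efficient Batched Combinatorial Semi-Bandits with Smooth Rewards or Independent Triggered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when stochastic combinatorial semi-bandits with monotone rewards can be learned in $O(\log\log T)$ batches through an $\alpha$-approximation oracle. Let $m$ be the number of base arms, of which at most $k$ are observed per round. We give an algorithm, `LIB`, that uses $O(\log\log T)$ batches and $O(m\log T)$ oracle calls. For linear rewards, its expected $\alpha$-regret is $O(\sqrt{mkT\log(mT)})$.

For nonlinear rewards we assume a known list of $c$ actions that covers the arms. As a function of $T$, the regret is then $\widetilde O(\sqrt T)$ for Lipschitz gradients and $\widetilde O(T^{2/(2+s)})$ for $(s-1)$-Hölder gradients. For independent Bernoulli arms with probabilistic triggering and rewards in $[0,1]$, it is $\widetilde O(\sqrt{kcT})$. If the means are also known to be bounded away from $0$ and $1$, its leading term is the fully sequential rate $\widetilde O(\sqrt{mT})$. This gives a polynomial-time, $O(\log\log T)$-batch algorithm for independent-cascade influence maximization with edge feedback.

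For black-box policies with polynomially many queries and $O(\log\log T)$ batches, we show that the exponent $2/(2+s)$ and the rate $\sqrt{kcT}$ are optimal up to logarithmic factors. These lower bounds need $m\ge2k$, with $k$ and $T/(kc)$ at least polylogarithmic in $T$.

## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), each action involves several of $m$ base arms with unknown means. There are usually exponentially many actions, and finding the best one is often NP-hard even when the means are known. The standard formulation therefore gives the learner an offline approximation oracle (Chen et al., 2013). The algorithm `CUCB` is useful because it needs nothing else: it passes optimistic estimates to the oracle and plays the answer. It does, however, need feedback after every round.

When feedback arrives in batches, Anonymous (2026) showed that $\Theta(\log\log T)$ batches are necessary and sufficient for near-optimal regret under monotonicity and additive smoothness. Their algorithm `SE-BC` scans all surviving super arms, which may be exponentially many. They sketch a greedy version of the elimination step, but prove no regret bound for it. The earlier algorithms of Kim et al. (2025) make few oracle calls, but lose either a factor $m$ in the number of batches or a factor $\sqrt k$ in regret. This leaves a computational question.

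*When is an approximation oracle enough for $\widetilde O(\sqrt T)$ regret in $O(\log\log T)$ batches?*

A second question concerns influence maximization, the first application that Anonymous (2026) gives for batching. There, the observed edges depend on the random cascade. `SE-BC` relies on knowing, while it plans a batch, how often each arm will be observed. That information is unavailable when arms are triggered probabilistically.

*Can $O(\log\log T)$ batches suffice when the learner does not know which arms its actions will reveal?*

We answer both questions with one algorithm and a lower bound.

- **Semi-bandit feedback.** With any $\alpha$-approximation oracle, `LIB` matches the order of the `CUCB` regret bound for linear rewards (Theorem 1). Given a list of actions covering the arms, it has $\widetilde O(\sqrt T)$ regret for monotone rewards with Lipschitz gradients (Theorem 2).
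- **Triggered arms.** For independent Bernoulli arms, monotone rewards in $[0,1]$, and a cover of size $c$, the regret is $\widetilde O(\sqrt{kcT})$. If the means are known to be bounded away from $0$ and $1$, it is $\widetilde O(\sqrt{mT})$ plus a term of order $T^{1/3}$ (Theorem 3).
- **Optimality.** For black-box policies with polynomially many queries and $O(\log\log T)$ batches, both the smoothness exponent and the rate $\sqrt{kcT}$ are tight in the parameter range of Theorem 4. In particular, under the assumptions of `SE-BC` alone, such policies can be forced to incur regret $T^{2/3}$ up to logarithmic factors.

`LIB` does no elimination. It queries the oracle at a *lower* confidence bound plus a strongly inflated bonus. The analysis shows that the excess optimism of one batch pays for the pessimism of the next. Table 1 summarizes the guarantees.

**Table 1: Regret, batches, and access to the action set.** The nonlinear rows for `LIB` assume a cover of size $c$. The parameters $\Delta$, $\kappa$ and $H$ bound the reward, its slope and its curvature.

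| Model | Algorithm | Regret, up to logarithms | Batches | Access |
|---|---|---|---|---|
| Linear | `AROQ` (Kim et al., 2025) | $\sqrt{mkT}$ | $O(m\log\log T)$ | oracle |
| Linear | `SROQ` (Kim et al., 2025) | $k\sqrt{mT}$ | $O(\log\log T)$ | constrained oracle |
| Linear | `LIB` | $\sqrt{mkT}$ | $O(\log\log T)$ | oracle |
| Additively smooth | `SE-BC` | $\kappa\sqrt{mkT}+\Delta\sqrt{mT}$ | $O(\log\log T)$ | enumeration |
| Lipschitz gradient | `LIB` | $\kappa\sqrt{mkT}+\sqrt{\Delta(H+\kappa k)cT}+\Delta c$ | $O(\log\log T)$ | oracle |
| Triggered | Hu & Ghuge (2026) | $\sqrt{mT}$ | $T$ | oracle |
| Triggered | `LIB` | $\sqrt{kcT}$ | $O(\log\log T)$ | oracle |
| Triggered, means in $[\mu_0,1-\mu_0]$ | `LIB` | $\sqrt{mT}+ck^2T^{1/3}/\mu_0$ | $O(\log\log T)$ | oracle |

## 2 Related Work

Perchet et al. (2016) and Gao et al. (2019) established the doubly logarithmic batch complexity of classical bandits, and our grid is a slower version of theirs. The closest works are Anonymous (2026) and Kim et al. (2025). The latter also treats nonlinear rewards, with the same alternative between a factor $m$ in batches and a factor $\sqrt k$ in regret. Its scheduled algorithms optimize over the actions that contain a prescribed arm. Neither work covers triggered arms.

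With sequential feedback, Kveton et al. (2015) proved near-matching bounds for linear rewards. Wang & Chen (2017) and Liu et al. (2022) analyzed triggered arms. Hu & Ghuge (2026) obtain $\widetilde O(\sqrt{mT})$ regret for monotone stochastic problems with independent items; see also Zhuo & Nagarajan (2026). Lemma 2(i) below is a variance-sensitive inequality of the kind used in this literature.

Several of our ingredients have precedents. Desautels et al. (2014) plan batches in Gaussian-process bandits using an initialization phase, enlarged confidence widths, and observations that have not yet arrived. Xu & Zeevi (2020) build bonuses from simulated counts. The arcsine transformation is classical. To our knowledge, the pessimistic base point with cancellation across batches is new. Our lower bound hides one layer per batch, as in the adaptivity lower bounds of Balkanski & Singer (2018). Proposition 1 is a standard combination-lock argument, similar to one for batched reinforcement learning (Zhang et al., 2022).

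## 3 Problem Setting

### 3.1 Batched CMAB with an approximation oracle

There are $m$ arms with unknown mean vector $\mu\in[0,1]^m$, a finite action set $\mathcal I$, and a known horizon $T\ge4$. An action reveals at most $k\le m$ arms. Its expected reward under a mean vector $\theta$ is $r_\theta(S)\ge0$. On input $\theta\in[0,1]^m$, the oracle returns an action $S$ with
$$r_\theta(S)\ge\alpha\max_{S'}r_\theta(S'),\qquad \alpha\in(0,1].$$

The learner fixes all actions of a batch before it receives any feedback from that batch. Let $S^\star$ be optimal under $\mu$, and put $\mathrm{OPT}=r_\mu(S^\star)$. The regret is
$$R_\alpha(T)=\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}-r_\mu(S_t)\big).$$
Throughout, $\Lambda=\log(4mT^2)$. The constants in Theorems 1–4 are universal.

### 3.2 Reward models and assumptions

In the first two models, an action is a set of at most $k$ arms, and all of them are observed. Outcomes lie in $[0,1]$ and have conditional mean $\mu_i$ given earlier rounds. They may be arbitrarily correlated within a round.

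**Linear model.** The reward is $r_\theta(S)=\sum_{i\in S}\theta_i$.

**Smooth model.** The reward takes values in $[0,\Delta]$ and is continuously differentiable in $\theta$. It satisfies $0\le\partial_ir_\theta(S)\le\kappa\mathbf 1\{i\in S\}$, which is monotonicity together with additive smoothness. In addition, for some $s\in[1,2]$,
$$\|\nabla r_\theta(S)-\nabla r_{\theta'}(S)\|_1\le H\|\theta-\theta'\|_\infty^{s-1}\qquad(\theta\ne\theta').$$
The parameters $\Delta,\kappa,H,s$ are known.

**Triggered model.** In each round the outcomes $Z_i$ are fresh independent Bernoulli$(\mu_i)$ variables. An action is a decision tree that reads at most $k$ distinct arms, choosing each from the values read so far. The feedback consists of these arms and their values. The reward $R(S,Z)\in[0,1]$ is determined by the feedback and is nondecreasing in $Z$. We set $r_\theta(S)=\mathbb E_\theta R(S,Z)$. The learner can run the tree of a given action on simulated outcomes.

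The two nonlinear models use one further assumption.

**Assumption 1 (Cover).** The learner knows a list of $c$ actions, with repetitions allowed, such that one pass through the list observes each arm at least once in expectation.

Necessarily $m\le kc$. Without triggering, a cover is just a list of feasible sets whose union is $[m]$, and one set per arm gives $c\le m$.

**Example 1 (Influence maximization).** In the independent cascade model on a graph $(V,E)$, the arms are the edges and an action is a set of at most $K$ seeds. The tree reads the outgoing edges of every reached node. The reward is the fraction of nodes reached. Partitioning $V$ into seed sets gives a cover with $c=\lceil|V|/K\rceil$, however small the edge probabilities are.

**Example 2 (Coverage and cascades).** Probabilistic maximum coverage and cascading bandits with independent items belong to the triggered model, after scaling rewards to $[0,1]$. For cascades, $c\le m$ if every item can be placed first.

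## 4 High Level Ideas

Ordinary optimism is dangerous in a long batch. The oracle may return an action that looks good only because its arms are poorly estimated. Elimination prevents this by controlling every surviving action, but an approximation oracle cannot be restricted to the survivors.

We instead query the oracle at $\psi+u_t$. Here $\psi$ is a lower confidence bound, and the bonus $u_t$ shrinks as observations are *planned*. Since $\psi$ is below the truth, the chosen action is overvalued only through its bonus. The bonuses have a small sum whatever the oracle returns.

The price is that $S^\star$ may be undervalued. Let $g\ge0$ be the gradient of its reward, and let $w^\ell$ be the vector of confidence widths at the start of batch $\ell$. In a batch of length $B_\ell$, pessimism costs about $B_\ell\,g\cdot w^\ell$. If the bonus is $\gamma_\ell$ times the planned width, it returns at least about $\gamma_\ell B_\ell\,g\cdot w^{\ell+1}$. The net cost is
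$$\sum_\ell\big(B_\ell\,g\cdot w^\ell-\gamma_\ell B_\ell\,g\cdot w^{\ell+1}\big),$$
which telescopes when $\gamma_\ell B_\ell\ge B_{\ell+1}$. We never need to show that $S^\star$ is explored. This matters because an approximation oracle may never return it.

The argument linearizes the reward, so one warm-up batch is used to control the curvature error. With triggered arms, the planned counts come from simulation. We discard simulated runs that contain a very unlikely outcome, which prevents these counts from greatly exceeding the real ones.

## 5 Main Results

### 5.1 The Proposed Algorithm

**Batch length.** Let $L=\lceil\log_{3/2}\log_2T\rceil+1$. For $\ell\le L$, put
$$h_\ell=T^{\frac12(2/3)^{\ell-1}},\qquad\gamma_\ell=8h_\ell^{1/3}.$$
After the warm-up, batch $\ell$ has length $B_\ell$, the smaller of $\lceil T/h_\ell\rceil$ and the number of remaining rounds.

**Coordinates.** In the nonlinear models, let $\vartheta(x)=\sin^2(\min\{x,\pi/2\})$, applied coordinatewise. For $x\in[0,\infty)^m$ define
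$$f_S(x)=r_{\vartheta(x)}(S),\qquad x_i^\star=\arcsin\sqrt{\mu_i}.$$
To *query at $x$* means to call the oracle on $\vartheta(x)$.

In the linear model, let $f_S(x)=\sum_{i\in S}x_i$ and $x^\star=\mu$. To query at $x$ means to call the oracle on $x/\max\{1,\|x\|_\infty\}$.

In all models, $f_S$ is nondecreasing and $f_S(x^\star)=r_\mu(S)$. A query at $x$ returns an action with $f_S(x)\ge\alpha f_{S^\star}(x)$. We write $\hat x_i$ for the empirical mean of arm $i$ in these coordinates, with $\hat x_i=0$ if there are no samples.

**Planned counts and widths.** The algorithm keeps a count $N_i$ for each arm, starting from a positive integer $n$. Define
$$w(N)=8\sqrt{\Lambda/2^{\lfloor\log_2N\rfloor}},\qquad d=w(n).$$
Thus $64\Lambda/N\le w(N)^2\le128\Lambda/N$.

**Crediting an action.** Without triggering, an action $S$ *credits* all its arms. In the triggered model, run its tree once on simulated independent Bernoulli$(\vartheta(\psi_i))$ outcomes, where $\psi$ is the current base point. Call an outcome of an arm *rare* if its simulation probability is below $64\Lambda^2d^2$. If the run reads a rare outcome, credit nothing. Otherwise credit every arm read.

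**Algorithm 1** `LIB`: **L**ower bound plus **I**nflated **B**onus

1. In the nonlinear models, play the cover $n$ times as one batch, stopping if the horizon is reached. In the linear model, skip this step and take $n=1$.
2. Set $N_i\leftarrow n$ for all $i$.
3. For $\ell=1,\dots,L$:
   - Set $\psi^\ell_i\leftarrow\max\{0,\hat x_i-w(N_i)/2\}$ for all $i$.
   - Plan the $B_\ell$ rounds in order. For round $t$, set $u_{t,i}\leftarrow\gamma_\ell w(N_i)$ and obtain $S_t$ by querying at $\psi^\ell+u_t$. Reuse the previous answer if this point has not changed. Add one to $N_i$ for each arm credited by $S_t$.
   - Play the planned actions, receive the feedback, and update $\hat x$.

The query point changes only when a batch starts or a count reaches a power of two. Hence `LIB` uses at most $L+1=O(\log\log T)$ batches and $O(m\log T)$ oracle calls. Its other work is $O(m)$ arithmetic operations and at most one simulated run per round. It does not need to know $\alpha$.

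### 5.2 Regret Upper Bound

**Theorem 1 (Linear rewards).** *In the linear model, `LIB` satisfies $\mathbb E R_\alpha(T)\le O(\sqrt{mkT\Lambda})$.*

This is the order of the sequential `CUCB` bound, and it is within $O(\sqrt\Lambda)$ of the lower bound of Kveton et al. (2015).

**Theorem 2 (Smooth rewards).** *In the smooth model under Assumption 1, take*
$$n=\Big\lceil\max\Big\{\Big(\frac{\kappa kT\Lambda}{\Delta c}\Big)^{1/2},\ \Big(\frac{HT\Lambda^{s/2}}{\Delta c}\Big)^{2/(2+s)}\Big\}\Big\rceil .$$
*Then*
$$\mathbb ER_\alpha(T)\le O\Big(\kappa\sqrt{mkT\Lambda}+\sqrt{\Delta\kappa kcT\Lambda}+(\Delta c\Lambda)^{\frac s{2+s}}(HT)^{\frac2{2+s}}+\Delta c\Big).$$

**Theorem 3 (Triggered arms).** *Consider the triggered model under Assumption 1.*

*(i) With $n=\lceil2^7\Lambda^{3/2}\sqrt{kT/c}\,\rceil$,*
$$\mathbb ER_\alpha(T)\le O\big(\Lambda^{3/2}\sqrt{kcT}\big).$$

*(ii) Suppose that all means lie in $[\mu_0,1-\mu_0]$ for a known $\mu_0>0$. With $n=\lceil2^{23}k^2\Lambda^3T^{1/3}/\mu_0\rceil$,*
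$$\mathbb ER_\alpha(T)\le O\big(\Lambda\sqrt{mT}+ck^2\Lambda^3T^{1/3}/\mu_0\big).$$

The proofs are in Appendix A. Theorem 3 needs no smoothness assumption, because independence supplies the required curvature bound.

**Corollary 1 (Influence maximization).** *In Example 1, let $\alpha=1-1/e-\varepsilon>0$. There is an algorithm with $O(\log\log T)$ batches and running time polynomial in $|V|,|E|,T,1/\varepsilon$ whose expected $\alpha$-regret, counted in nodes, is*
$$\widetilde O\Big(|V|\sqrt{|E|\,\lceil|V|/K\rceil\,T}\Big).$$
*If the edge probabilities are known to be bounded away from $0$ and $1$, the leading term in $T$ can be reduced to $\widetilde O(|V|\sqrt{|E|T})$.*

*Proof.* The Monte Carlo greedy algorithm of Kempe et al. (2003) returns an $\alpha$-approximate seed set with probability $1-T^{-2}$ in polynomial time. Some call fails with probability at most $1/T$, which adds at most one to the normalized regret. Apply Theorem 3 with $k=m=|E|$ and multiply by $|V|$. ∎

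## 6 Lower Bound

A *black-box policy* knows the model, its parameters and a cover. It accesses the actions through two kinds of queries.

- An *optimization query* gives $\theta$ and receives an exact maximizer of $r_\theta$.
- An *inspection query* names an action. It learns whether that action is feasible and, if so, its complete description, including its reward function.

Playing an action counts as inspecting it. Computation is unrestricted, and batch lengths may be adaptive. `LIB` is a black-box policy with $O(T)$ queries.

**Theorem 4 (Lower bound for black-box policies).** *Let $M\ge1$ and $Q\ge T$. Suppose that $c$ divides $m$ and*
$$k\ge64(M+1)\log(16Q),\qquad 2k\le m\le kc,\qquad T\ge2^{8M+10}kc.$$
*Consider any black-box policy with at most $M$ batches and $Q$ queries.*

*(i) For each $s\in[1,2]$, some instance of the smooth model with $\Delta=\kappa=H=1$ and a cover of size $c$ gives*
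$$\mathbb ER_1(T)=\Omega\big(16^{-M}c^{\frac s{2+s}}T^{\frac2{2+s}}\big).$$

*(ii) Some instance of the triggered model with a cover of size $c$ gives*
$$\mathbb ER_1(T)=\Omega\big(16^{-M}\sqrt{kcT}\big).$$

The proof is in Appendix B. The worst case is taken jointly over the reward functions and the means.

For $M=O(\log\log T)$, the factor $16^M$ is polylogarithmic in $T$. Take $Q=\mathrm{poly}(T)$, $k=\mathrm{polylog}(T)$, $m=2k$ and $c=2$. Part (i) then shows that the exponent of $T$ in Theorem 2 is optimal for every $s$. So Lipschitz gradients are exactly the point on this scale at which $\sqrt T$ regret becomes possible. These instances satisfy the assumptions of `SE-BC`, whose guarantee therefore cannot be achieved with polynomially many black-box queries.

Part (ii) shows that Theorem 3(i) is tight up to logarithmic factors in the stated range. Its instances have means close to $1$, which Theorem 3(ii) excludes.

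Finally, some condition like Assumption 1 is needed for triggered arms, even with unlimited computation.

**Proposition 1 (No short cover).** *There is an explicit action set in the triggered model, with $m=2k$, on which every policy with at most $k/\lceil\log_2(2T)\rceil$ batches has worst-case expected regret $\mathbb ER_1(T)\ge T/2$.*

## 7 Conclusion

An approximation oracle suffices for $\widetilde O(\sqrt T)$ regret in $O(\log\log T)$ batches when rewards are linear. Given a cover, it also suffices for monotone rewards with Lipschitz gradients and for independent Bernoulli triggered arms. Below Lipschitz gradients, black-box efficiency has a polynomial cost in regret.

Our lower bound decays exponentially in the number of batches. It leaves open what black-box policies can achieve with $\Theta(\log T)$ batches.

## A Proofs for the upper bound

Write $w^\ell$ for the vector $(w(N_i))_i$ at the start of batch $\ell$, and $w^{\ell+1}$ for its value at the end. Counts only increase, so for every round $t$ of batch $\ell$,
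$$\gamma_\ell w^{\ell+1}\le u_t\le\gamma_\ell d\,\mathbf 1.\tag{1}$$
Sums over $t$ exclude the warm-up.

### A.1 Schedule properties

**Lemma 1.** *The schedule reaches round $T$. With $B_{L+1}=0$, it satisfies*
$$B_1\le2\sqrt T,\qquad\gamma_\ell B_\ell\ge4B_{\ell+1},\qquad\sum_\ell\gamma_\ell\sqrt{B_\ell}=O(\sqrt T),\qquad\sum_\ell\gamma_\ell^2B_\ell=O(T).$$

*Proof.* The choice of $L$ gives $2^{1/3}\le h_L\le2^{1/2}$ and $h_{L-1}\le2$. So the last two nominal lengths sum to at least $T$.

We always have $B_\ell\le2T/h_\ell$. If $B_{\ell+1}>0$, then batch $\ell$ has its full length, and $\gamma_\ell B_\ell\ge8T/h_{\ell+1}\ge4B_{\ell+1}$.

Since $h_{L-j}\ge2^{(3/2)^j/3}$,
$$\sum_\ell\gamma_\ell\sqrt{B_\ell}\le8\sqrt{2T}\sum_\ell h_\ell^{-1/6}\le8\sqrt{2T}\sum_{j\ge0}2^{-(3/2)^j/18}=O(\sqrt T).$$
Squaring gives the last claim. ∎

### A.2 Two properties of decision trees

In the triggered model, let $p_i^x(S)$ be the probability that $S$ reads arm $i$ under the means $\vartheta(x)$.

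**Lemma 2 (Slope and curvature).** *In the triggered model, every action $S$ satisfies the following.*

*(i) For $x\in[0,\pi/2]^m$ and every $u$, $\ |\nabla f_S(x)\cdot u|\le\big(\sum_ip_i^x(S)u_i^2\big)^{1/2}$.*

*(ii) The function $f_S$ is continuously differentiable on $[0,\infty)^m$, and $\|\nabla f_S(x)-\nabla f_S(y)\|_1\le5k\|x-y\|_\infty$.*

*Proof.* On $[0,\pi/2]^m$, the function $f_S$ is a trigonometric polynomial. By continuity it suffices to bound its derivatives in the interior.

The probability of a leaf is a product of factors $\pi_j$, one per step. If step $j$ reads arm $i$, then $\pi_j$ is $\sin^2x_i$ or $\cos^2x_i$. With $D_u$ denoting a directional derivative, put
$$\sigma_j(u)=D_u\pi_j/\pi_j,\qquad\tau_j(u,v)=D_uD_v\pi_j/\pi_j,$$
and set both to zero after the run ends. The variable $\sigma_j(u)$ equals $2u_i\cot x_i$ or $-2u_i\tan x_i$. Given the earlier steps, it has mean $0$ and variance $4u_i^2$. The conditional mean of $|\tau_j(u,v)|$ is at most $4|u_iv_i|$.

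Leaf probabilities sum to one, so
$$D_uf_S=\mathbb E\Big[(R-\tfrac12)\sum_j\sigma_j(u)\Big].$$
The sum is a martingale with second moment $4\sum_ip^x_i(S)u_i^2$. Cauchy–Schwarz proves (i).

Differentiating again gives
$$D_uD_vf_S=\mathbb E\Big[(R-\tfrac12)\Big(\sum_{j\ne j'}\sigma_j(u)\sigma_{j'}(v)+\sum_j\tau_j(u,v)\Big)\Big].$$
Let $\|u\|_\infty,\|v\|_\infty\le1$. The part with $j<j'$ is a martingale in $j'$, with second moment at most $\sum_{j'\le k}16(j'-1)\le8k^2$. The part with $j>j'$ is symmetric. Hence
$$|D_uD_vf_S|\le\tfrac12\big(2\sqrt8\,k+4k\big)\le5k,$$
which proves (ii) on the cube.

Finally, $\partial_if_S=0$ when $x_i=\pi/2$. So the gradient at a point outside the cube equals the gradient at its coordinatewise truncation. Truncation does not increase distances, and (ii) follows. ∎

**Lemma 3 (Simulated credits).** *Suppose $n\ge2^{14}k\Lambda^3$, $\psi\in[0,\pi/2]^m$, and $\|\psi-x^\star\|_\infty\le d$. Let $q_i$ be the probability that $S$ credits arm $i$ at base point $\psi$. Then*
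$$q_i\le e\,p_i^{x^\star}(S)+1/T,\qquad q_i\le p^\psi_i(S),\qquad\sum_i\big(p_i^\psi(S)-q_i\big)\le64k^2\Lambda^2d^2.$$

*Proof.* The condition on $n$ gives $k\Lambda^2d^2\le1/128$. So each arm has at most one rare outcome, and a run is discarded with probability at most $64k\Lambda^2d^2$. A run reads at most $k$ arms. This proves the last two claims.

For the first claim, fix an outcome of one arm. Let $a$ be its simulation probability and $p$ its true probability. Then $|\sqrt a-\sqrt p|\le d$.

If the outcome is not rare, then $\sqrt p\ge7\Lambda d$ and $|a-p|\le\frac{15}7d\sqrt p$. So $y=(a-p)/p$ satisfies $\Lambda|y|\le1$ and $py^2\le5d^2$. Using $(1+y)^\Lambda\le e^{\Lambda y}\le1+\Lambda y+\Lambda^2y^2$, we get
$$p\,(a/p)^\Lambda\le p+\Lambda(a-p)+5\Lambda^2d^2.\tag{2}$$
The right side of (2) is nonnegative for rare outcomes too. Indeed, $a\ge p-2d\sqrt p$, so it is at least $(\sqrt p-\Lambda d)^2$. Adding over both outcomes yields
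$$\sum_{\text{non-rare outcomes}}a\,(a/p)^{\Lambda-1}\le1+10\Lambda^2d^2.$$

Let $\mathbb Q$ and $\mathbb P$ be the simulated and true laws of the leaf. Let $G$ be the set of leaves whose paths have no rare outcome. Induction on the depth of the tree gives
$$\sum_{z\in G}\mathbb Q(z)\big(\mathbb Q(z)/\mathbb P(z)\big)^{\Lambda-1}\le(1+10\Lambda^2d^2)^k\le e.$$
Therefore the leaves in $G$ with $\mathbb Q(z)>e\,\mathbb P(z)$ have total $\mathbb Q$-mass at most $e^{2-\Lambda}\le1/T$. Summing over the leaves in $G$ whose paths read $i$ proves the first claim. ∎

### A.3 The confidence event

**Proposition 2.** *In the triggered model, assume $n\ge2^{14}k\Lambda^3$. In each model there is an event $\mathcal E$ of probability at least $1-1/T$ on which every nonempty batch $\ell$ satisfies*
$$0\le x^\star-\psi^\ell\le w^\ell.\tag{3}$$

*Proof.* It suffices to show $|\hat x_i-x_i^\star|\le w(N_i)/2$ at the start of each batch.

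Each observation $X$ of arm $i$ has conditional mean $\mu_i$. In the triggered model this holds because the decision to read an arm precedes its independent outcome. Hence $\mathbb E[e^{zX}\mid\text{past}]\le1-\mu_i+\mu_ie^z$ for all real $z$. The Chernoff bound with the Bernoulli divergence $\mathrm{kl}$ therefore applies to the first $v$ observations, padded with independent ones if necessary.

For $x,y\in[0,\pi/2]$, Jensen's inequality gives
$$\mathrm{kl}(\sin^2x,\sin^2y)\ge-2\log\cos(x-y)\ge(x-y)^2\ge(\sin^2x-\sin^2y)^2.$$
So, in either coordinate system and except with probability $2mTe^{-\Lambda}$, every arm with $v\ge1$ observations satisfies
$$|\hat x_i-x_i^\star|\le\sqrt{\Lambda/v}.$$
This is at most $w(N_i)/2$ whenever $v\ge N_i/16$.

In the smooth model, $v\ge N_i$. In the linear model, $v=N_i-1$, and the case $v=0$ is covered by $w(1)/2\ge1$.

It remains to treat the triggered model. If indicators $I_t$ have conditional means $\pi_t$, then $\exp\sum(I_t-2\pi_t)$ and $\exp\sum(\pi_t/2-I_t)$ are supermartingales. Let $q_{t,i}$ be the conditional probability that round $t$ credits $i$. Let $\Pi_i$ be the sum of the true probabilities of reading $i$ in all rounds played so far, including the warm-up. By Ville's inequality, except with probability $2me^{-\Lambda}$, every arm at every batch boundary satisfies
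$$N_i\le n+2\sum_tq_{t,i}+\Lambda,\qquad v\ge\Pi_i/2-\Lambda.$$

Argue by induction, assuming (3) for all earlier batches. The warm-up contributes at least $n$ to $\Pi_i$, by Assumption 1. Lemma 3 then gives $N_i\le2e\,\Pi_i+2\Lambda$. Since $N_i\ge n\ge100\Lambda$,
$$v\ge\frac{N_i-2\Lambda}{4e}-\Lambda\ge\frac{N_i}{16}.$$
This proves (3) for the next batch. The total failure probability is at most $4mTe^{-\Lambda}=1/T$. ∎

### A.4 Cancellation across batches

For a round $t$ in batch $\ell$, define
$$A_t=f_{S^\star}(x^\star)-f_{S^\star}(\psi^\ell+u_t),\qquad C_t=f_{S_t}(\psi^\ell+u_t)-f_{S_t}(\psi^\ell).$$
On $\mathcal E$, monotonicity and the oracle guarantee give
$$r_\mu(S_t)\ge f_{S_t}(\psi^\ell)\ge\alpha f_{S^\star}(\psi^\ell+u_t)-C_t.$$
Consequently,
$$\alpha\,\mathrm{OPT}-r_\mu(S_t)\le\alpha A_t+C_t.\tag{4}$$
Put $g=\nabla f_{S^\star}(x^\star)$, which is nonnegative.

**Proposition 3.** *Suppose $\|\nabla f_{S^\star}(x)-\nabla f_{S^\star}(y)\|_1\le\omega(\|x-y\|_\infty)$, where $\omega$ is nondecreasing and $\omega(\gamma z)\le\gamma\,\omega(z)$ for $\gamma\ge1$. Then, on $\mathcal E$,*
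$$\sum_tA_t\le2\sqrt T\,d\,\|g\|_1+O\big(Td\,\omega(d)\big).$$

*Proof.* By (1) and (3), both $u_t$ and $x^\star-\psi^\ell$ have coordinates in $[0,\gamma_\ell d]$. So $\|\psi^\ell+u_t-x^\star\|_\infty\le\gamma_\ell d$. Expanding $f_{S^\star}$ at $x^\star$ gives
$$A_t\le g\cdot(x^\star-\psi^\ell-u_t)+\gamma_\ell d\,\omega(\gamma_\ell d)\le g\cdot w^\ell-\gamma_\ell\,g\cdot w^{\ell+1}+\gamma_\ell^2d\,\omega(d).$$
Summing over all rounds,
$$\sum_tA_t\le B_1\,g\cdot w^1+\sum_\ell(B_{\ell+1}-\gamma_\ell B_\ell)\,g\cdot w^{\ell+1}+d\,\omega(d)\sum_\ell\gamma_\ell^2B_\ell.$$
By Lemma 1, the middle sum is nonpositive and the other terms have the stated size. ∎

This upper bound is nonnegative, so it also bounds $\alpha\sum_tA_t$.

### A.5 Proofs of the main theorems

**Proof of Theorems 1 and 2.** Put $\kappa=1$ in the linear model. Since $0\le\vartheta'\le1$, both models satisfy $C_t\le\kappa\sum_{i\in S_t}u_{t,i}$ and $\|g\|_1\le\kappa k$.

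Suppose arm $i$ is played $v_i$ times in batch $\ell$. Its count just before the $j$-th of these plays is at least $j$. Also $\sum_iv_i\le kB_\ell$. Thus
$$\sum_{t\text{ in batch }\ell}C_t\le\kappa\gamma_\ell\sqrt{128\Lambda}\sum_i2\sqrt{v_i}\le2\kappa\gamma_\ell\sqrt{128\Lambda mkB_\ell}.$$
Lemma 1 gives $\sum_tC_t=O(\kappa\sqrt{mkT\Lambda})$. The term $2\sqrt T\,d\|g\|_1$ obeys the same bound, because $d\le\sqrt{128\Lambda}$ and $k\le m$.

In the linear model, $\omega=0$, and the complement of $\mathcal E$ contributes at most $k$ to the expected regret. Inequality (4) and Proposition 3 prove Theorem 1.

In the smooth model, $\vartheta$ is $1$-Lipschitz and $\vartheta'$ is $2$-Lipschitz on $[0,\infty)$. By the chain rule we may take $\omega(z)=Hz^{s-1}+2\kappa kz$. The warm-up costs at most $\Delta cn$, and the complement of $\mathcal E$ costs at most $\Delta$. Therefore
$$\mathbb ER_\alpha(T)\le O\big(\Delta cn+\kappa\sqrt{mkT\Lambda}+HT(\Lambda/n)^{s/2}+\kappa kT\Lambda/n\big).$$
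Substituting $n$ proves Theorem 2. ∎

**Proof of Theorem 3(i).** The warm-up costs at most $\min\{cn,T\}=O(\Lambda^{3/2}\sqrt{kcT})$. We may therefore assume $cn<T$. Then $n^2\ge2^{14}\Lambda^3kT/c>2^{14}\Lambda^3kn$, so Lemma 3 and Proposition 2 apply.

Lemma 2 gives $\|g\|_1\le\sqrt k$ and $\omega(z)=5kz$. Since $kd^2\le1$, Proposition 3 shows that $\sum_tA_t\le O(\sqrt T+Tkd^2)$ on $\mathcal E$.

Let $N_{t,i}$ be the count just before round $t$ is planned, and put $W_t=\sum_iq_{t,i}\,w(N_{t,i})^2$. On $\mathcal E$, Lemmas 2 and 3 give
$$C_t\le\Big(\sum_ip_i^{\psi^\ell}(S_t)u_{t,i}^2\Big)^{1/2}+5k\gamma_\ell^2d^2\le\gamma_\ell\sqrt{W_t}+8\gamma_\ell k\Lambda d^2+5k\gamma_\ell^2d^2.$$
Each credit raises a count by one. Hence, without conditioning on $\mathcal E$,
$$\mathbb E\sum_tW_t=\mathbb E\sum_t\ \sum_{i\text{ credited at }t}w(N_{t,i})^2\le128\Lambda m(1+\log T).$$
Cauchy–Schwarz, Jensen's inequality and Lemma 1 now give
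$$\mathbb E\sum_\ell\sum_{t\text{ in batch }\ell}\gamma_\ell\sqrt{W_t}=O(\Lambda\sqrt{mT}).\tag{5}$$

The complement of $\mathcal E$ costs at most one. By (4), the expected regret after the warm-up is at most
$$O\big(\Lambda\sqrt{mT}+Tk\Lambda d^2\big).$$
The claim follows from $m\le kc$ and $Tk\Lambda d^2\le128Tk\Lambda^2/n\le\sqrt{kcT\Lambda}$. ∎

**Proof of Theorem 3(ii).** The warm-up costs at most $cn$, and Proposition 2 applies. Since $\gamma_1=8T^{1/6}$, the choice of $n$ gives
$$\gamma_1d\le\sqrt{\mu_0}/(32k).$$
Let $\mathcal B=\{x:\|x-x^\star\|_\infty\le\gamma_1d\}$. This box lies inside $[0,\pi/2]^m$. On $\mathcal E$, it contains all base points and query points.

The square root of each true outcome probability is at least $\sqrt{\mu_0}$, and it changes by at most $\gamma_1d$ within $\mathcal B$. So every outcome probability in $\mathcal B$ is within a factor $e^{1/(8k)}$ of its true value. This has three consequences.

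1. No outcome is rare, because $\mu_0/2\ge64\Lambda^2d^2$. Hence $q_{t,i}=p_i^{\psi^\ell}(S_t)$.
2. For $x,y\in\mathcal B$, we have $p_i^x(S)\le2p_i^y(S)$.
3. For $x\in\mathcal B$, we have $g/2\le\nabla f_{S^\star}(x)\le2g$.

To verify the third, write
$$\partial_if_{S^\star}(x)=\sin(2x_i)\,\mathbb E_{\vartheta(x)}\big[R(S^\star,Z^{i\to1})-R(S^\star,Z^{i\to0})\big],$$
where $Z^{i\to z}$ is $Z$ with coordinate $i$ set to $z$. The bracket is nonnegative and is computed by a tree of depth at most $2k$. Its expectation therefore changes by a factor of at most $e^{1/4}$. The factor $\sin(2x_i)$ changes by a factor of at most $e^{1/(8k)}$, and $e^{3/8}<2$.

Integrate the gradient from $\psi^\ell$ to $x^\star$, and from $\psi^\ell$ to $\psi^\ell+u_t$. The third consequence gives
$$A_t\le2\,g\cdot w^\ell-\tfrac12\gamma_\ell\,g\cdot w^{\ell+1}.$$
Since $\gamma_\ell B_\ell\ge4B_{\ell+1}$, these terms sum to at most $2B_1d\|g\|_1=O(\sqrt T)$.

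The first two consequences, with Lemma 2(i), give $C_t\le\gamma_\ell\sqrt{2W_t}$. The complement of $\mathcal E$ again costs at most one, so (4) and (5) complete the proof. ∎

## B Proofs for the lower bound

### B.1 A hidden chain

Let $b=\lfloor k/(M+1)\rfloor$. The hypotheses give
$$b\ge32\log(16Q),\qquad b/k\ge2^{-M-1}.$$
Draw independent uniform signs $\xi_i\in\{-1,1\}$ for all arms. Independently, draw a uniform sequence of disjoint $b$-element sets $D_1,\dots,D_{M+1}\subseteq[m]$. Put $P_j=D_1\cup\dots\cup D_j$ and $P_0=\emptyset$. For $y\in\mathbb R^m$, define
$$X_j(y)=\frac1b\sum_{i\in D_j}y_i,\qquad Y_j(y)=\frac1b\sum_{i\in D_j}\xi_iy_i,$$
$$F_j(y)=\sum_{l\le j}8^{-l}X_l(y)+\sum_{l<j}8^{-l}\big(Y_l(y)-\tfrac34\big).$$
The function $F_j$ is affine. For $i\in D_l$ with $l\le j$, the coefficient of $y_i$ lies in $[0,2\cdot8^{-l}/b]$. All other coefficients vanish. Note that $F_j$ involves the signs only on $P_{j-1}$.

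**Lemma 4.** *Let $y\in[-1,1]^m$.*

*(i) $|F_j(y)|\le1/2$ for all $j$.*

*(ii) If $Y_j(y)\le1/2$ and $j'>j$, then $F_{j'}(y)\le F_j(y)-8^{-j}/14$.*

*(iii) For $j\le M$, $\ F_{M+1}(\xi)\ge F_j(\xi)+8^{-M-1}$.*

*Proof.* For (i), $|F_j|\le(1+\frac74)/7<\frac12$. For (ii),
$$F_{j'}-F_j\le-\tfrac14\,8^{-j}+\tfrac54\sum_{l>j}8^{-l}=-8^{-j}/14.$$
For (iii), $Y_l(\xi)=1$, so $F_{l+1}(\xi)-F_l(\xi)\ge8^{-l}/4-8^{-l-1}=8^{-l-1}$. ∎

### B.2 The two families of instances

Both families have independent Bernoulli arms and two kinds of actions.

- *Level-$j$ actions*, for $j\le M+1$, observe exactly $P_j$. Naming one requires naming $P_j$.
- *Ordinary actions* are all other nonempty sets of at most $m/c$ arms. They observe these arms and have reward zero.

A fixed partition of $[m]$ into $c$ equal sets is a cover. The oracle breaks ties by a fixed order on names.

Let $V_j(\theta)$ be the largest reward of a level-$j$ action. In each family we construct $\lambda\le1/2$ and a fixed map $y:[0,1]^m\to[-1,1]^m$ with $y(\mu)=\xi$, such that
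$$0\le V_j(\theta)-\tfrac12-\lambda F_j(y(\theta))\le\lambda\,8^{-M-2}\quad\text{for all }j,\theta.\tag{6}$$
The level-$j$ actions will depend only on $D_1,\dots,D_j$ and the signs on $P_{j-1}$.

Let $p_+$ and $p_-$ be the outcome laws of an arm with sign $+1$ and $-1$. We also record a number
$$\nu\ge\sum_{z\in\{0,1\}}\frac{(p_+(z)-p_-(z))^2}{p_+(z)+p_-(z)}.$$

**Smooth family.** Set
$$\eta=(c/T)^{1/(2+s)}\le\tfrac12,\qquad\lambda=\eta^s,\qquad\mu_i=\tfrac12+\eta\xi_i,\qquad\nu=8\eta^2.$$
Let $\chi(z)=\sin(\pi z/2)$ on $[-1,1]$, extended by $\pm1$ outside, and put $y_i(\theta)=\chi((\theta_i-\frac12)/\eta)$. The only level-$j$ action is $P_j$, with reward $\frac12+\lambda F_j(y(\theta))$. Then (6) holds.

This reward is monotone and lies in $[0,1]$. Its partial derivatives are at most $\frac{\lambda}{4b}\cdot\frac\pi{2\eta}\le1$. Moreover,
$$|\chi'(z)-\chi'(z')|\le\tfrac{\pi^2}4\min\{1,|z-z'|\}\le\tfrac{\pi^2}4|z-z'|^{s-1}.$$
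The coefficients of $F_j$ sum to at most $2/7$. So the Hölder constant of the gradient is at most $\frac27\cdot\frac{\pi^2}4\,\lambda\eta^{-s}<1$.

**Triggered family.** Set
$$\eta=\sqrt{c/(kT)},\qquad\lambda=\eta b/2,\qquad\nu=2\eta.$$
The hypothesis on $T$ gives $k\eta\le2^{-4M-5}$. Let $\mu_i=1$ if $\xi_i=1$, and $\mu_i=1-\eta$ otherwise. Put
$$\tilde y_i(\theta)=1-2(1-\theta_i)/\eta,\qquad y_i(\theta)=\max\{-1,\tilde y_i(\theta)\}.$$
For $z\in\{0,1\}^m$, define
$$R_j(z)=\max\big\{0,\ \tfrac12+\lambda F_j(\tilde y(z))\big\}.$$
This function is monotone and takes values in $[0,1]$.

There is one level-$j$ action $(P_j,J)$ for each $J\subseteq P_j$. Its reward is the expectation of $R_j$ after the coordinates in $J$ are replaced by independent Bernoulli$(1-\eta)$ variables. By monotonicity,
$$V_j(\theta)=\mathbb E_{\theta'}R_j(Z),\qquad\text{where }\theta'_i=\max\{\theta_i,1-\eta\}.$$
Without the truncation at zero, this would equal $\frac12+\lambda F_j(y(\theta))$.

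To bound the effect of truncation, let $W$ count the zeros of $Z$ in $P_j$. The untruncated value is at least $1/4$ when $W=0$. Each zero lowers it by at most $\lambda\cdot\frac2\eta\cdot\frac1{4b}=\frac14$. So truncation adds at most $(W-1)_+/4\le W(W-1)/8$. Under $\theta'$, this has expectation at most
$$(k\eta)^2/8\le k\eta\,2^{-4M-8}\le\lambda\,8^{-M-2}.$$
This proves (6).

In both families, Lemma 4 and (6) give three facts.

**(a)** $V_j(\theta)\ge1/4$. So an ordinary action is never a maximizer, and playing one costs at least $1/4$.

**(b)** If $j\le M$ and $Y_j(y(\theta))\le1/2$, then no action above level $j$ is a maximizer at $\theta$.

**(c)** Every action outside level $M+1$ has regret at least $\lambda\,8^{-M-2}$.

### B.3 One level per batch

**Lemma 5.** *Let $n_0=c/(2^{11}M^2\nu)$. Averaged over either family, every black-box policy with at most $M$ batches and $Q$ queries satisfies*
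$$\mathbb ER_1(T)\ge\tfrac34\min\{n_0/4,\ T\lambda\,8^{-M-2}\}.$$

*Proof.* Stage $j$ consists of the queries made while planning batch $j$, including its plays. Consider an ideal experiment in which stage $j$ is answered using the instance built from levels $1,\dots,j$ only. Halt this experiment just before it would exceed $n_0$ ordinary rounds or $Q$ queries, or play an infeasible action.

Call a stage-$j$ query *bad* in either of two cases:

- it names $P_{j'}$ for some $j'>j$;
- it is an optimization query with $Y_j(y(\theta))>1/2$.

By (a) and (b), the real and ideal experiments can be coupled to agree until the first bad query or the halt. We show that the ideal experiment has a bad query with probability at most $1/4$.

*The posterior of the signs.* Let $\mathcal G_j$ be generated by the policy's randomness, the blocks $D_1,\dots,D_{j-1}$, the signs on $P_{j-1}$, and the feedback before batch $j$. Put $U_j=[m]\setminus P_{j-1}$, so that $|U_j|\ge m/2$.

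The likelihood factors over arms. Hence, given $\mathcal G_j$, the signs in $U_j$ are independent. Denote their means by $\rho_{j,i}$. The remaining blocks are uniform in $U_j$ and independent of these signs. All stage-$j$ queries are determined by $\mathcal G_j$ and $D_j$.

Suppose a sign is positive with current probability $\pi$. One observation $z$ changes its mean by
$$\frac{2\pi(1-\pi)\,(p_+(z)-p_-(z))}{\pi p_+(z)+(1-\pi)p_-(z)}.$$
The denominator is the probability of $z$, and it is at least $\pi(1-\pi)(p_+(z)+p_-(z))$. So the change has mean zero and second moment at most $4\pi(1-\pi)\nu\le\nu$.

In batch $j$, arms in $U_{j+1}$ are observed only by ordinary actions. Such actions make at most $n_0m/c$ observations in the whole experiment. Passing from $U_j$ to $U_{j+1}$ only removes nonnegative terms, so
$$\mathbb E\sum_{i\in U_j}\rho_{j,i}^2\le\nu n_0m/c.$$
Let $\delta_j=\frac1b\sum_{i\in D_j}|\rho_{j,i}|$. Since $D_j$ is uniform in $U_j$, Cauchy–Schwarz gives
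$$\mathbb E\delta_j\le\sqrt{2\nu n_0/c}=1/(32M).$$
By Markov's inequality, some $\delta_j$ with $j\le M$ exceeds $1/4$ with probability at most $1/8$.

*Bad queries.* Condition on $\mathcal G_j$ and $D_j$, and suppose $\delta_j\le1/4$. For an optimization query, $Y_j(y(\theta))$ is an average of $b$ independent variables in $[-1,1]$, with mean at most $1/4$. By Hoeffding's inequality, it exceeds $1/2$ with probability at most $e^{-b/32}$.

A named set can equal $P_{j'}$ for only one $j'$, determined by its size. Since $m\ge2k$, the probability of this for $j'>j$ is at most
$$\binom{m-jb}{(j'-j)b}^{-1}\le2^{-b}.$$
There are at most $Q$ queries. A bad one therefore occurs with probability at most $1/8+Qe^{-b/32}\le1/4$.

*Regret.* If no query is bad, the real policy either plays more than $n_0$ ordinary rounds or never plays level $M+1$. Every round has nonnegative regret, so (a) and (c) prove the lemma. ∎

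### B.4 Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** In the smooth family,
$$T\lambda=c/\eta^2=c^{\frac s{2+s}}T^{\frac2{2+s}},\qquad n_0=T\lambda/(2^{14}M^2).$$
In the triggered family,
$$T\lambda\ge2^{-M-2}\sqrt{kcT},\qquad n_0=\sqrt{kcT}/(2^{12}M^2).$$
Lemma 5 gives the stated bounds on average over each family. Some instance in the family therefore attains them. ∎

**Proof of Proposition 1.** Arrange the arms in $k$ pairs. An action chooses one arm from each pair and reads these arms in order until it sees a zero. Its reward is one if all $k$ outcomes are one, and zero otherwise. Independently in each pair, give a uniformly chosen arm mean one and the other arm mean zero. Then $\mathrm{OPT}=1$.

Let $b=\lceil\log_2(2T)\rceil$, and consider the experiment in which the feedback from batch $j$ is cut off after position $jb$. The plan for batch $j$ is independent of the correct choices in positions $(j-1)b+1,\dots,jb$. So each of its actions gets all these positions right with probability $2^{-b}$.

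With probability at least $1/2$, none of the $T$ actions does so. On this event the cutoff changes no feedback, so the real experiment is identical and every reward is zero. The expected regret is at least $T/2$. ∎
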